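# A forbidden band of learning rates for steady patterns near threshold in a mean-field network of Hebbian phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which learning rates $\epsilon$ a Kuramoto network with Hebbian couplings can hold a pattern of two anti-phase clusters. We use the exact infinite-population equations with Gaussian intrinsic frequencies. Suppose that the learning enhancement factor $\alpha$ lies slightly above $2K_c$, the threshold for instantaneous learning. Then the rates that admit a steady pattern do not form an interval. Steady patterns exist for sufficiently slow learning and for $\epsilon\ge\epsilon_+=K_c^2/(\alpha-2K_c)$, but none exists between a fixed rate $\epsilon_0$ and $\epsilon_+-4K_c$. For large finite $\epsilon$, we locate the threshold to second order in $1/\epsilon$ and show that patterns first appear with nonzero amplitude. Finally, for each large $\epsilon$ and all $\alpha$ close enough to $2K_c$, a switch from instantaneous learning to the rate $\epsilon$ erases the pattern completely. The stability of the steady patterns is not addressed.

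## I. Introduction

Populations of neurons often fire in a common rhythm, and their synapses change in response to it. Memory is thought to rely on changes at more than one speed, with quick acquisition followed by slow consolidation [1]. A network that works in this way has to keep what it has learned when its rate of learning changes.

A minimal setting for this problem is the Kuramoto model [2] with the Hebbian rule of Seliger, Young and Tsimring [3]. Niyogi and English [4] observed that very fast learning reduces it to a Kuramoto model in doubled angles. Two anti-phase clusters then appear continuously at $\alpha=2K_c$, where $K_c$ is the classical critical coupling. They also formed a pattern numerically by fast learning and saw it survive a tenfold reduction of the learning rate. We ask how general this is. *If a pattern can be held by fast learning and by slow learning, can it be held at every rate in between?*

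The theory of fully locked networks suggests that it can. Ha, Noh and Park [5] gave conditions for synchronization. Bronski *et al.* [6] showed that the equilibria, and their numbers of unstable directions, are those of a classical Kuramoto model, so that neither depends on the learning rate. With Gaussian frequencies, however, part of a large population always drifts. Mean-field limits are available [7], but partially locked states have been treated through approximations such as averaged couplings [8,9] and collective coordinates [10]. For fast learning, Kuehn, Murphy and Sulzbach [11,12] derived the first correction to the reduced equations and showed that it contains triplet interactions. We know of no earlier construction of partially locked mean-field states of the pairwise model at a finite learning rate, or calculation of their threshold.

For an infinite population with Gaussian frequencies, and $\alpha$ slightly above $2K_c$, we show that the answer for steady patterns is no. The drifting oscillators are responsible. Under instantaneous learning their effect on the clusters averages to zero, and under very slow learning they are disconnected from the clusters. At a large finite rate their couplings lag behind their phases, which weakens the field that binds the clusters. The same lag makes the onset of patterns discontinuous, an effect that Barré and Métivier [13] found for small inertia in the non-adaptive model.

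Section II sets up the equations and an existence principle. Section III finds the threshold for fast learning. Section IV constructs patterns for slow learning and establishes the forbidden band. Section V proves that a small change of the learning time $1/\epsilon$ erases a sufficiently weak pattern, and Sec. VI concludes.

## II. The Model

The network of Refs. [3,4] is

$$\dot\phi_i=\omega_i+\frac1N\sum_{j=1}^NK_{ij}\sin(\phi_j-\phi_i),\qquad \dot K_{ij}=\epsilon\{\alpha\cos(\phi_i-\phi_j)-K_{ij}\}.\tag{1}$$

We choose units in which the frequency density $g$ is the standard Gaussian, so $K_c=2/(\pi g(0))=\sqrt{8/\pi}$. We put $\delta=1/\epsilon$ and denote the average over a time lag $u$ by

$$[f]_\epsilon=\int_0^\infty\epsilon e^{-\epsilon u}f(u)\,du .$$

Thus $[u]_\epsilon=\delta$, $[u^2]_\epsilon=2\delta^2$ and $\operatorname{Im}[e^{iyu}]_\epsilon=\ell(\delta y)$, where $\ell(x)=x/(1+x^2)$.

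The learning rule is solved by $K_{ij}(t)=\alpha[\cos(\phi_i(t-u)-\phi_j(t-u))]_\epsilon$. As in Ref. [7], we eliminate the couplings in this way. Replacing the sum over $j$ by the population average $\mathbb E$ gives

$$\dot\phi_t=\omega+\frac\alpha2\operatorname{Im}\left[C\,e^{-i(\phi_t-\phi_{t-u})}+D\,e^{-i(\phi_t+\phi_{t-u})}\right]_\epsilon,\tag{2}$$

$$C(t,u)=\mathbb E\,e^{i(\phi_t-\phi_{t-u})},\qquad D(t,u)=\mathbb E\,e^{i(\phi_t+\phi_{t-u})}.\tag{3}$$

All our results concern Eqs. (2) and (3). These equations are unchanged if $\pi$ is added to the whole path of any oscillator. The two-cluster order parameter is $r'=|\mathbb E e^{2i\phi}|$.

A *steady state* is a solution on the whole time axis for which, in a frame rotating at some frequency $\omega_0$, the joint law of $\omega$ and the path $\phi$ modulo $\pi$ is invariant under time shifts. In that frame $C$ and $D$ depend only on $u$. We choose the origin of phase so that $h=\frac\alpha2[D]_\epsilon\ge0$. An oscillator at rest then satisfies

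$$\omega-\omega_*=h\sin2\phi,\qquad \omega_*=\omega_0-\tfrac\alpha2\operatorname{Im}[C]_\epsilon.\tag{4}$$

A *pattern state* is a steady state in which a positive fraction of the population is at rest. This forces $h>0$.

A pattern state is *regular* if $\omega_0=\omega_*=0$ and all oscillators with $|\omega|\le h$ rest at $\frac12\arcsin(\omega/h)$ modulo $\pi$. Each of them lies in one of two opposite clusters. The assignment to clusters is arbitrary, and it is the pattern recorded in the signs of the couplings. The resting oscillators contribute $h\Gamma(h)$ to $D$, where

$$\Gamma(h)=\int_{-1}^1g(hx)\sqrt{1-x^2}\,dx=\frac1{K_c}\Big(1-\frac{h^2}8+O(h^4)\Big).\tag{5}$$

For instantaneous learning ($\epsilon=\infty$) the drifting oscillators contribute nothing, so $\Gamma(h)=2/\alpha$. Since $d\Gamma/dh<0$ for $h>0$, there is a positive root $h_\infty$ exactly when $\alpha>2K_c$, as found in Ref. [4].

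To construct pattern states at finite $\epsilon$, fix $h_-\in(0,\alpha/2]$. Consider pairs $(\omega,\phi)$ with $\omega\ge h_-$, where $\phi:\mathbb R\to\mathbb R/\pi\mathbb Z$ is Lipschitz and $|\dot\phi-\omega|\le2\alpha$. Let $Y$ be a shift-invariant set of such pairs that contains the rotations $\theta+\omega t$ and is closed under locally uniform convergence.

A *trial state* consists of a number $h\in[h_-,\alpha/2]$ and a shift-invariant measure $\nu$ on $Y$ with frequency marginal $g(\omega)d\omega$. It describes the following population. Oscillators with $|\omega|\le h$ rest at $\frac12\arcsin(\omega/h)$, those with $\omega>h$ follow $\nu$, and those with $\omega<-h$ are the mirror images $(-\omega,-\phi)$ of the latter. The correlations (3) of this population are real, and we call them $C$ and $\tilde D$. We add a constant bias,

$$D=\tilde D+b,\qquad b=2h/\alpha-[\tilde D]_\epsilon .$$

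Then $|D|\le3$, and the resting oscillators solve Eq. (2) with the fields $C,D$. The trial state is *consistent* if $\nu$-almost every path solves it too.

**Lemma 1.** *Suppose that (i) in the fields of any trial state, Eq. (2) has a solution in $Y$ for each $\omega\ge h_-$, and (ii) every consistent trial state with $h=h_-$ has $b\le0$. Then some consistent trial state has $b=0$, and is therefore a regular pattern state.*

*Proof.* By the theorems of Arzelà–Ascoli and Prokhorov, the trial states form a nonempty compact convex set. Their fields depend continuously on $(h,\nu)$ because $g(\omega)d\omega$ has no atoms.

Associate with $(h,\nu)$ all pairs $(h_1,\nu_1)$ in which $h_1$ is the point of $[h_-,\alpha/2]$ nearest to $h-\alpha b/2$, and $\nu_1$ is carried by solutions of Eq. (2) in the fields of $(h,\nu)$. This set is convex. It is nonempty, since we may select a solution measurably in $\omega$ and take a limit point of the averages of its time shifts. The correspondence has a closed graph, since limits of solutions are solutions.

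The Kakutani–Fan–Glicksberg theorem [14] states that such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point. At a fixed point, $b>0$ would force $h=h_-$, contrary to (ii). Similarly, $b<0$ would force $h=\alpha/2$ and hence $[\tilde D]_\epsilon>1$, which is impossible. ∎

If $Y$ contains all the admissible pairs, condition (i) is automatic. One solves Eq. (2) from a constant history ending at time $-n$ and lets $n\to\infty$ along a subsequence. This already settles the case of large $\alpha$.

**Proposition 1.** *If $\alpha\ge\pi K_c$, a regular pattern state exists for every $\epsilon>0$.*

*Proof.* Take $h_-=1.6$. Using $e^{-y}\ge1-y+y^2/2-y^3/6$ in Eq. (5) gives $\Gamma(1.6)>0.473$. The fraction of oscillators with $|\omega|>1.6$ is below $0.110$, so $[\tilde D]_\epsilon>0.646$ when $h=h_-$. Since $\pi K_c>5$, we have $2h_-/\alpha<0.64$, and (ii) holds. ∎

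## III. Fast Learning

We first consider couplings that follow the phases with a short lag. From now on $\epsilon_0$ is a sufficiently large absolute constant, and

$$\kappa=\frac{K_c}{\epsilon},\qquad \alpha_*(\epsilon)=K_c\left\{2+\kappa-\Big(\frac52+\frac{32}{9\pi}\Big)\kappa^2\right\}.$$

**Theorem 1.** *There is a constant $M$ such that the following hold for $\epsilon\ge\epsilon_0$.*

*(a) If $\alpha\ge\alpha_*+M\kappa^3$, a regular pattern state exists.*

*(b) If $\alpha\le\alpha_*-M\kappa^3$, no pattern state exists, regular or otherwise.*

*(c) Every pattern state with $\alpha\le\alpha_*+2M\kappa^3$ has $r'=\frac43\kappa+O(\kappa^{3/2})$.*

By (c), the pattern states with the smallest values of $\alpha$ have an amplitude bounded away from zero. The continuous onset found in Ref. [4] is recovered as $\epsilon\to\infty$.

*Proof.* By Proposition 1 we may assume $\alpha\le\pi K_c$. We treat pattern states (with $b=0$ and $\tilde D=D$) and consistent trial states together. Implied constants may contain a factor $e^{cu}$ with $c$ absolute, which is harmless under $[\cdot]_\epsilon$. We write $\operatorname{osc}$ for supremum minus infimum over time.

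*Step 1: Drifting is periodic.* We use a classical argument for small delays [15]. Let $y$ grow at most linearly and satisfy

$$|\dot y_t|\le2\alpha\big(|y_t|+[|y_{t-u}|]_\epsilon\big)\quad\text{for all }t\in\mathbb R .$$

Fix $t$ and put $m=\sup_{u\ge0}e^{-\epsilon u/2}|y_{t-u}|$. Then $|\dot y_{t-u}|\le6\alpha me^{\epsilon u/2}$, and integration gives $m\le|y_t|+12\alpha\delta m$. Hence $m\le2|y_t|$ and $|\dot y_t|\le12\alpha|y_t|$. In particular, $y$ vanishes everywhere or nowhere.

This applies to the velocity $J=\dot\phi$ and to the difference of two solutions with the same $\omega$. Solutions are therefore constant or strictly monotone, and they cannot cross. Bounded strictly monotone solutions are not recurrent, so they have probability zero by Poincaré's theorem. An unbounded solution satisfies $\phi_{t+T}=\phi_t\pm\pi$ for some $T>0$ and one $t$, and hence for all $t$. It cannot coexist with a solution of Eq. (4).

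Thus oscillators with $|\omega-\omega_*|\le h$ rest, and the others drift periodically. For a drifting oscillator we write $\langle\cdot\rangle$ for the average over a period, and we put $\Omega=\langle J\rangle=\pm\pi/T$ and $\Delta_u=\phi_t-\phi_{t-u}$.

*Step 2: $D$ is nearly constant.* Put $H=\frac\alpha2[|D|]_\epsilon$. Since $\operatorname{osc}\Delta_u\le u\operatorname{osc}J$, Eq. (2) gives $\operatorname{osc}J\le2H+O(\delta)\operatorname{osc}J$. Hence $\operatorname{osc}J=O(H)$. By shift invariance,

$$\partial_uD=-i\,\mathbb E\big\langle J_{t-u}e^{2i\phi_{t-u}}e^{i\Delta_u}\big\rangle .$$

Because $\langle Je^{2i\phi}\rangle=0$, we may subtract $e^{i\Omega u}$ from the last factor. We have $\langle|J|\rangle=|\Omega|$ and $|\Delta_u-\Omega u|\le\min(u,T)\operatorname{osc}J$, so

$$|\partial_uD|=O(H)\,\mathbb E\min(u|\Omega|,\pi).\tag{6}$$

It follows that $H\le h+O(\delta H)$. Therefore $H\le2h$ and $\alpha D(u)=O(h)$.

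*Step 3: An exact balance.* Define

$$c_u=\tfrac\alpha2\operatorname{Re}\big(Ce^{-i\Delta_u}\big),\qquad d_u=\tfrac\alpha2\operatorname{Re}\big(De^{-i(\phi_t+\phi_{t-u})}\big).$$

For a drifting oscillator put $p=-\dot J/J$ and $P_u=\int_{t-u}^tp$, so that $J_{t-u}=J_te^{P_u}$. Differentiating Eq. (2) yields

$$p=2[d_u]_\epsilon+\big[(d_u-c_u)(e^{P_u}-1)\big]_\epsilon.\tag{7}$$

Step 1 gives $|p|\le12\alpha$. Equation (7) then gives $\sup|p|\le2H+O(\delta)\sup|p|$, so $p=O(h)$. Since $\log|J|$ is periodic, $\langle p\rangle=\langle P_u\rangle=0$, and

$$2\langle[d_u]_\epsilon\rangle=\big[\langle(c_u-d_u)(e^{P_u}-1)\rangle\big]_\epsilon.\tag{8}$$

As $\operatorname{osc}c_u=O(uh)$, the right side is $O(\delta h^2)$, uniformly in $\omega$ and $\omega_0$.

On the other hand, averaging over the whole population gives

$$\mathbb E[d_u]_\epsilon=\frac\alpha2\operatorname{Re}[D\tilde D^*]_\epsilon=\frac{2h^2}\alpha-bh+\frac\alpha2\big[|D-[D]_\epsilon|^2\big]_\epsilon.\tag{9}$$

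A resting oscillator has $[d_u]_\epsilon=h\cos2\phi$. The resting oscillators therefore contribute at most

$$h^2\int_{-1}^1g(\omega_*+hx)\sqrt{1-x^2}\,dx\le h^2\Gamma(h)\tag{10}$$

to Eq. (9), with equality for trial states.

For a pattern state, the integral in Eq. (10) must thus be at least $2/\alpha-O(\delta)$. Since $h\le\alpha/2$, this bounds $\omega_*$, and hence $\omega_0$. So $|J|=O(1+|\omega|)$, and Eq. (6) improves to

$$D-[D]_\epsilon=O(h\bar u^2),\qquad \bar u=u+\delta .$$

In particular, the last term of Eq. (9) is $O(\delta^4h^2)$. From here on, implied constants may also grow polynomially in $|\omega|$, which is harmless under $\mathbb E$.

*Step 4: The contribution of a drifting oscillator.* Put $d=h\cos2\phi_t$, so that $\dot d$ and $\ddot d$ are $O(h)$. We have $c_u=\frac\alpha2\mathbb E'\cos(\Delta_u'-\Delta_u)$, where primes refer to an independent member of the population. Taylor expansion gives

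$$d_u=d-\tfrac u2\dot d+O(h\bar u^2),\qquad c_u=\tfrac\alpha2+O(u^2),\qquad \operatorname{osc}c_u=O(hu^2).$$

Equation (7) first gives $p=2d+O(\delta h)$, so $P_u=2ud+O(h\bar u^2)$. Substituting this back and integrating, we obtain

$$p=(2-\alpha\delta)d-\delta\dot d+O(\delta h^2+\delta^2h),$$

$$e^{P_u}-1=(2-\alpha\delta)ud-u\bar u\,\dot d+O(\bar u^2h^2+\bar u^3h).$$

Using $\langle d\dot d\rangle=0$ and $\langle P_u\rangle=0$, we find

$$\langle d_u(e^{P_u}-1)\rangle=(2-\alpha\delta)u\langle d^2\rangle+O(\bar u^2h^3+\bar u^3h^2),$$

$$\langle c_u(e^{P_u}-1)\rangle=\alpha u^2\langle d^2\rangle+O(\bar u^3h^2).$$

Equation (8) becomes

$$\langle[d_u]_\epsilon\rangle=-\delta\big(1-\tfrac32\alpha\delta\big)h^2\langle\cos^22\phi\rangle+O\big(\delta^2h^2(h+\delta)\big).\tag{11}$$

The negative sign is the weakening of the clusters by the drifting oscillators.

*Step 5: The average of $\cos^22\phi$.* Equation (2) can be written as $(1+\chi)J=\omega-\omega_*-h\sin2\phi$, where

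$$\chi=\frac\alpha2\left[\frac{\Delta_u}J\operatorname{Im}\left(C\,\frac{1-e^{-i\Delta_u}}{\Delta_u}+De^{-2i\phi}\,\frac{1-e^{i\Delta_u}}{\Delta_u}\right)\right]_\epsilon.$$

Here $\Delta_u/J=\int_0^ue^{P_v}dv=u+O(hu^2)$ and $\Delta_u=\Omega u+O(hu)$. So $\chi$ is a constant of size $O(\delta)$ plus a term $O(\delta h)$.

The time spent at the phase $\phi$ is therefore proportional to $(1+O(\delta h))/|x-\sin2\phi|$, with $x=(\omega-\omega_*)/h$. An elementary integral gives

$$\langle\cos^22\phi\rangle=\tfrac12-\tfrac12\big(|x|-\sqrt{x^2-1}\big)^2+O(\delta h).$$

The squared term is at most $x^{-2}$, and its integral over $x>1$ is $\frac13$. Also $g(\omega_*+hx)+g(\omega_*-hx)=2g(\omega_*)+O(\min(1,h^2x^2))$. Integrating over the drifting oscillators gives

$$\int_{|x|>1}g\,\langle\cos^22\phi\rangle\,d\omega=\tfrac12-\tfrac43g(\omega_*)h+O(h^2+\delta h).\tag{12}$$

*Step 6: The threshold.* Put $\rho=h/K_c$ and $\lambda=2K_c/\alpha$. Equations (9)–(12), together with $g(\omega_*)\le g(0)$, give

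$$\lambda-\frac b\rho\le K_c\Gamma(h)-\frac\kappa2+\frac{3\kappa^2}{2\lambda}+\frac{8\kappa\rho}{3\pi}+O\big(\kappa(\rho+\kappa)^2\big),\tag{13}$$

with equality for consistent trial states. By Eq. (5), $K_c\Gamma(h)=1-\rho^2/\pi+O(\rho^4)$. Since $\rho$ is bounded, also $K_c\Gamma(h)\le1-c\rho^2$ for some $c>0$. Let

$$\Lambda=1-\frac\kappa2+\Big(\frac32+\frac{16}{9\pi}\Big)\kappa^2=\frac{2K_c}{\alpha_*}+O(\kappa^3).$$

Consider a pattern state with $\alpha\le\alpha_*+\kappa^2$. Then $\lambda\ge1-\kappa/2-O(\kappa^2)$, and Eq. (13) forces $\rho=O(\kappa)$ and $\lambda=1+O(\kappa)$. Completing the square gives

$$\lambda\le\Lambda-\frac1\pi\Big(\rho-\frac43\kappa\Big)^2+O(\kappa^3).$$

Since $r'=|D(0)|=\rho(1+O(\kappa))$, this proves (b) and (c).

For (a), apply Lemma 1 with all admissible paths and $h_-=\frac43K_c\kappa$. At $h=h_-$, Eq. (13) reads

$$\frac b\rho=\lambda-\Lambda+\frac32\kappa^2\Big(1-\frac1\lambda\Big)+O(\kappa^3).$$

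The explicit part increases with $\lambda$ at a rate of at least one, and it is $O(\kappa^3)$ at $\lambda=\Lambda$. Hence $b\le0$ for $\alpha\ge\alpha_*+M\kappa^3$, provided $M$ is large. ∎

## IV. Slow Learning

Theorem 1 might suggest that slower learning always raises the threshold. However, a very slow synapse averages over many beats between a drifting oscillator and the clusters, and so it almost vanishes. The clusters of instantaneous learning then reappear.

**Theorem 2.** *Let $2K_c<\alpha<\pi K_c$. For all sufficiently small $\epsilon$ there is a regular pattern state with $h=h_\infty+O(\epsilon)$.*

*Proof.* Implied constants may depend on $\alpha$. Take $h_-=h_\infty/2$ and a small $\eta\le h_-/2$. Let $Y$ consist of the paths

$$\phi_t=\Omega t+\theta+\xi(\Omega t+\theta),\qquad|\Omega-\omega|\le\eta,$$

where $\xi$ is $\pi$-periodic, has mean zero, and has Lipschitz constant at most $4\eta/\omega$. Let $F$ be the coupling term of Eq. (2), evaluated on any such path in the fields of any trial state. We claim that $|F|\le\eta$ if $\eta$, and then $\epsilon$, are small enough.

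The function $e^{i\phi}$ changes sign after a time $\pi/\Omega$. Therefore

$$\big|[e^{i\phi_{t-u}}]_\epsilon\big|\le\pi\epsilon/\Omega=O(\epsilon).\tag{14}$$

The resting oscillators and the bias add terms to $C$ and $D$ that do not depend on $u$. By Eq. (14), they contribute $O(\epsilon)$ to $F$.

Next, expand each drifting path as $e^{i\phi_t}=\sum_{n\text{ odd}}z_ne^{in(\Omega t+\theta)}$. Parseval's identity for the derivative and the Cauchy–Schwarz inequality give

$$|z_1-1|+\sum_{n\ne1}|z_n|=O(\eta).$$

The time averages of the exponentials in Eq. (3) are $\sum|z_n|^2e^{in\Omega u}$ and $\sum z_nz_{-n}e^{in\Omega u}$, and $\sum|z_n|^2=1$. Let $\mathbb E_d'$ denote integration over the drifting oscillators. Their contributions to $C$ and $D$ are then

$$\mathbb E_d'\,e^{i\Omega'u}+O(\eta^2)\qquad\text{and}\qquad\mathbb E_d'\,2z_1'z_{-1}'\cos\Omega'u+O(\eta^2).$$

Inserting also the Fourier series of the given path, we obtain

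$$F=\frac\alpha2\,\mathbb E_d'\,\ell\Big(\frac{\Omega'-\Omega}\epsilon\Big)+O(\eta)\sup_{y\in\mathbb R}\mathbb E_d'\big|[e^{i(\Omega'-y)u}]_\epsilon\big|+O(\eta^2+\epsilon).$$

For any $y$, the oscillators with $|\Omega'-y|\le\sqrt\epsilon$ have mass at most $2g(0)(\eta+\sqrt\epsilon)$. For the others, $|[e^{i(\Omega'-y)u}]_\epsilon|\le\sqrt\epsilon$. Since $|\ell|\le\frac12$,

$$|F|\le\frac{\alpha g(0)}2\,\eta+O(\eta^2+\sqrt\epsilon).$$

The claim follows because $\alpha g(0)/2=\alpha/(\pi K_c)<1$.

Now fix $\omega$ and a trial state. The force $F$ is a $\pi$-periodic function of $\Omega t+\theta$, with mean $\bar F$. Send $(\Omega,\xi)$ to the pair consisting of $\omega+\bar F$ and the mean-zero primitive of $(F-\bar F)/\Omega$. Since $|F|\le\eta$ and $\Omega\ge\omega/2$, this continuous map preserves the compact convex set of admissible $(\Omega,\xi)$. Schauder's theorem gives a fixed point, which solves Eq. (2). This verifies (i) of Lemma 1.

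Finally, Eq. (14) gives $[\tilde D]_\epsilon=h\Gamma(h)+O(\epsilon)$, so

$$b=h\{2/\alpha-\Gamma(h)\}+O(\epsilon).$$

This is negative at $h=h_-$, which verifies (ii). It can vanish only if $h=h_\infty+O(\epsilon)$. ∎

The two theorems together answer our question.

**Corollary (forbidden band).** *Let $\alpha>2K_c$ be so close to $2K_c$ that $\epsilon_+=K_c^2/(\alpha-2K_c)$ exceeds $\epsilon_0+4K_c$. Regular pattern states exist for all sufficiently small $\epsilon$ and for all $\epsilon\ge\epsilon_+$. No pattern state exists for*

$$\epsilon_0\le\epsilon\le\epsilon_+-4K_c .$$

*Proof.* Theorem 2 covers small $\epsilon$. For $\epsilon\ge\epsilon_+$ we have $\alpha\ge K_c(2+\kappa)$, and Theorem 1(a) applies. Inside the band, $\alpha\le K_c\{2+\kappa-4\kappa^2+O(\kappa^3)\}$. Since $\frac52+\frac{32}{9\pi}<4$, Theorem 1(b) applies. ∎

## V. Forgetting

The absence of a steady pattern leaves open whether the pattern survives in some unsteady form. We therefore follow an abrupt reduction of the learning rate, the operation studied numerically in Ref. [4].

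We prepare the network in the steady state of instantaneous learning, with $h=h_\infty$ and any assignment to clusters. Oscillators with $|\omega|\le h$ rest. The others have phase density proportional to $1/|\omega-h\sin2\phi|$ modulo $\pi$, and $K_{ij}=\alpha\cos(\phi_i-\phi_j)$ for all pairs. At $t=0$ the rate is set to $\epsilon$. This amounts to solving Eqs. (2) and (3) with the constant history $\phi_t=\theta$ for $t\le0$, where $\theta$ is the initial phase.

**Theorem 3.** *For every $\epsilon\ge\epsilon_0$ there is $\beta>0$ with the following property. If $2K_c<\alpha<2K_c+\beta$, there is a smooth strictly increasing function $\Omega(\omega)$ such that $\phi_t-\Omega(\omega)t$ converges as $t\to\infty$, uniformly over the population. Thus no two oscillators with different intrinsic frequencies stay locked. Moreover, $\mathbb E\,se^{in\phi_t}\to0$ for every bounded labeling $s$ of the oscillators and every integer $n\ne0$.*

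In particular, $r'$ and the overlap with the stored pattern both tend to zero.

The proof is a form of Landau damping [16,17]. The initial state is singular, but its Fourier transform is small on a half-line. The use of such one-sided information is due to Dietert [18].

*Proof.* Implied constants are absolute. The symbol $o(1)$ refers to the limit $\alpha\downarrow2K_c$ at fixed $\epsilon$, in which $h\to0$. We write $\hat F(\tau)=\int F(\Omega)e^{i\tau\Omega}d\Omega$ and $\mu=\alpha\delta/2$.

*Step 1: The final frequencies.* The equation

$$\omega=\Omega+\tfrac\alpha2\,\mathbb E'\ell\big(\delta(\Omega-\Omega')\big)\tag{15}$$

determines a bounded odd function $\Omega(\omega)-\omega$ by contraction. It also expresses $\omega$ as a smooth function of $\Omega$, with slope $1+O(\delta)$ and bounded second derivative.

We have $\ell(x)=x+O(x^3)$ and $\mathbb E\Omega=0$. Hence $\omega-(1+\mu)\Omega$ and each of its derivatives is bounded by $\delta^2$ times a polynomial in $|\Omega|$. The density $G$ of $\Omega$ therefore satisfies

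$$\hat G(\tau)=\gamma(\tau)+O\Big(\frac{\delta^2}{1+\tau^2}\Big),\qquad\gamma(\tau)=e^{-\tau^2/2(1+\mu)^2},\qquad\int_0^\infty\gamma=\frac{2(1+\mu)}{K_c}.\tag{16}$$

*Step 2: The initial state.* For $n\ge1$, the mean of $e^{2in\theta}$ at frequency $\omega$ is $B(\omega/h)^n$. Here $B(x)=i(x-\sqrt{x^2-1})$ is the branch that is analytic in the upper half-plane and is $O(1/|x|)$ there. Put $f_n(\tau)=\mathbb Ee^{2in\theta+i\tau\Omega}$. We claim that

$$\|f_n\|_1=O(1+|n|)\quad(n\in\mathbb Z),\qquad\int_{-L}^\infty|f_n|=o(1)\quad(n=1,2;\ L\text{ fixed}).\tag{17}$$

The Hausdorff–Young and Hölder inequalities bound $\|\hat F\|_1$ by the $W^{1,3/2}$ norm of $F$. Since $B\in W^{1,3/2}$ and $|B|\le1$, the function $F(y)=B(\omega(hy)/h)^n$ has norm $O(n)$ in that space.

For fixed $n$, this function differs by $o(1)$ in $W^{1,3/2}$ from $B(ky)^n$, where $k$ is the slope of $\omega(\Omega)$ at zero. By analyticity, the transform of $B(ky)^n$ vanishes for $\tau>0$. Hence $\int_{-hL}^\infty|\hat F|=o(1)$ for every fixed $L$.

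Undoing the dilation $\Omega=hy$ and convolving with $\hat G$ proves Eq. (17) for $n\ge1$. The other cases follow from $f_0=\hat G$ and complex conjugation.

*Step 3: Norms.* For $a(\theta,\Omega)=\sum_n\int e^{2in\theta+i\tau\Omega}a_n(d\tau)$, with complex measures $a_n$, define

$$\|a\|=\sum_n(1+|n|)\int|a_n|(d\tau).$$

Define $\|a\|_+$ in the same way with the extra weight $1+\max(-\tau,0)$. Both are Banach algebra norms, and both dominate the supremum. Time integrals of measures are taken in the weak sense.

For a path $a_t$ on $[0,T]$, let $V(a)$ be $\|a_0\|$ plus its total variation, and define $V_+$ likewise. These are also submultiplicative.

Put $S=t+\max(t-u,0)$. Then $S\ge0$ and $\partial_tS\ge1$, so $\int_0^T|f_n(S+\tau)|dt\le\int_\tau^\infty|f_n|$. Writing $a_t$ as the sum of its increments and applying Eq. (17), we obtain, uniformly in $u$ and $T$,

$$\int_0^T\big|\mathbb E\,e^{2i\theta+iS\Omega}a_t\big|\,dt\le\begin{cases}O(1)\,V(a)&\text{always},\\ o(1)\,V_+(a)&\text{if only the harmonics }n=0,1\text{ occur}.\end{cases}\tag{18}$$

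*Step 4: A reference motion.* Let $\psi_t=\Omega\max(t,0)+\zeta_t(\Omega)$ solve Eqs. (2) and (3) with the $D$ term deleted and with zero history. Call its correlation function $C^0$. By Eq. (15),

$$\dot\zeta_t=\frac\alpha2\,\mathbb E'\Big[\sin\Big((\Omega'-\Omega)\min(u,t)+\int_{t-u}^t(\dot\zeta'-\dot\zeta)\Big)-\sin\big((\Omega'-\Omega)u\big)\Big]_\epsilon.$$

Use the norm $\sup_te^{\epsilon t/2}\|\dot\zeta_t\|_+$. At $\zeta=0$ only lags $u>t$ contribute, so the right side has norm $O(1)$. On bounded sets its Lipschitz constant is $O(\delta)$. Contraction gives

$$\|\dot\zeta_t\|_+=O(e^{-\epsilon t/2}).\tag{19}$$

*Step 5: Reduction to a linear estimate.* Write $\phi=\theta+\psi+\xi$ and $v=\dot\xi$, with $\xi=0$ for $t\le0$. Put

$$E=C-C^0,\qquad x=\int_0^T\|v_t\|\,dt,\qquad m(u)=\int_0^T|D(t,u)|\,dt .$$

Picard iteration continues the solution in the algebra for as long as $x$ stays bounded. Suppose that $x\le1$. Then $\int_0^T|E|dt\le ux$, and Eq. (2) becomes

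$$v+\mathcal Mv=\frac\alpha2\operatorname{Im}\big[Ee^{-i(\psi_t-\psi_{t-u})}+De^{-i(2\theta+\psi_t+\psi_{t-u})}\big]_\epsilon+\mathcal N,\tag{20}$$

where

$$\mathcal Mv=\frac\alpha2\Big[\operatorname{Re}\big(C^0e^{-i(\psi_t-\psi_{t-u})}\big)\int_{t-u}^tv\Big]_\epsilon,\qquad\int_0^T\|\mathcal N\|\,dt=O(x[m]_\epsilon+\delta x^2).$$

The operator $\mathcal M$ preserves each harmonic and has norm $O(\delta)$ in both time-integrated norms. Hence $x=O([m]_\epsilon)$.

Up to an error $O([m]_\epsilon^2)$, therefore, $v$ equals the solution of Eq. (20) without $\mathcal N$. That solution contains only the harmonics $0$ and $\pm1$. Its harmonics $0$ and $1$ are $O([m]_\epsilon)$ in the stronger norm as well, because $S\ge0$.

We insert this into

$$D=\mathbb E\,e^{2i\theta+iS\Omega}\,e^{i(\zeta_t+\zeta_{t-u})}\,e^{i(\xi_t+\xi_{t-u})}$$

and expand the last factor to first order. The second bound in Eq. (18) controls the constant term and the harmonics $0$ and $1$. The first bound controls the remainder. Thus

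$$m(u)\le\int_0^T|D_1(t,u)|\,dt+o(1)(1+[m]_\epsilon)+O([m]_\epsilon^2),\tag{21}$$

where $D_1$ is the contribution of the harmonic $-1$:

$$D_1=\frac12\int G\,e^{i(\psi_t+\psi_{t-u})}\Big(\int_0^tW+\int_0^{t-u}W\Big)d\Omega,\qquad(1+\mathcal M)W=\frac\alpha2\big[De^{-i(\psi_t+\psi_{t-u})}\big]_\epsilon.$$

Here $W$ vanishes at negative times.

*Step 6: The linear gain.* The source of $W$ is a superposition of impulses $\frac\alpha2e^{-i(\psi_{t_1}+\psi_{t_1-u_1})}$, applied at times $t_1$ and with lags $u_1$. Let $Q(t_1,u_1,u)$ be the $L^1(dt)$ norm of the function $D_1(\cdot,u)$ produced by one such impulse. Equation (18) gives $Q=O(1)$. We claim that for $t_1\ge1$ and a large absolute constant $A$,

$$Q\le q(u_1)+Au^2,\qquad q(u_1)=\frac\alpha{2K_c}-\frac\alpha4u_1+A(\delta^2+u_1^2).\tag{22}$$

Since $Q=O(1)$, only the case $u,u_1\le\frac14$ needs proof. At a cost exponentially small in $\epsilon$, we may discard lags above $\frac12$ in $\mathcal M$ and, by Eq. (19), replace $\zeta$ by its limit. That limit then cancels, and $C^0$ becomes $\hat G$.

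By Eq. (16), an impulse $e^{-i\Omega(2t_1-\tau)}$ in $W$ at time $t_1$ produces $D_1=\frac12R(t-t_1,\tau)$, up to $O(\delta^2)$ in $L^1$. Here

$$R(t,\tau)=\gamma(2t-u+\tau)\,(\mathbf 1_{t>0}+\mathbf 1_{t>u}),\qquad\int R\,dt=\frac{2(1+\mu)}{K_c}-\tau+O(\tau^2+u^2).$$

The function $R$ is Lipschitz in $L^1(dt)$ under shifts of $t$ and $\tau$.

A lag $u_2$ in $\mathcal M$ turns this impulse into impulses of the same form, at times $t_2\in[t_1,t_1+u_2]$ and with parameters $\tau+2(t_2-t_1)\pm u_2$. Their total weight is $\frac\alpha2[u_2\hat G(u_2)]_\epsilon=\mu+O(\delta^2)$. Ignoring their shifts costs $O([u_2^2]_\epsilon)=O(\delta^2)$.

Since $(1+\mathcal M)^{-1}=1-\mathcal M+O(\delta^2)$, we conclude that

$$Q\le\frac\alpha4(1-\mu)\int R(t,u_1)\,dt+O(\delta^2).$$

This proves Eq. (22). We take $A$ so large that $q\ge\frac12$, and then $Q\le(1+2Au^2)q(u_1)$.

*Step 7: Closing the estimate.* The impulses with $t_1\le1$ are small for a different reason. Let $\Xi_t$ be the supremum of $|\xi|$ up to time $t$. Then

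$$|D(t,u)|\le\mathbb E|B(\omega/h)|+2\Xi_t,\qquad|v_t|=O\big(\Xi_t+\sup_u|D(t,u)|\big).$$

Since $\mathbb E|B(\omega/h)|=o(1)$, Gronwall's inequality gives $D=o(1)$ uniformly for $t\le1$.

Put $X=[qm]_\epsilon\ge\frac12[m]_\epsilon$. Multiplying Eq. (21) by $q(u)$ and averaging over $u$ gives

$$X\le\big[(1+2Au^2)q\big]_\epsilon\,X+o(1)(1+X)+O(X^2).$$

For $\epsilon\ge\epsilon_0$ and $\alpha$ close enough to $2K_c$, the first coefficient satisfies

$$\big[(1+2Au^2)q\big]_\epsilon=\frac\alpha{2K_c}\Big(1-\frac\kappa2\Big)+O(\delta^2)\le1-\frac\kappa4 .$$

Now $X$ is continuous in $T$ and vanishes at $T=0$. It therefore stays $o(1)$, and so does $x$. The assumption $x\le1$ is never violated, and $\int_0^\infty\|v_t\|dt<\infty$.

Together with Eq. (19), this proves the uniform convergence of $\phi_t-\Omega t$. The last assertion follows from the Riemann–Lebesgue lemma, because $\Omega$ has a density. ∎

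## VI. Conclusion

In an infinite Hebbian network with Gaussian frequencies, the ability to hold a steady pattern is not monotone in the learning rate. Slightly above $\alpha=2K_c$, such patterns exist for very fast and for very slow learning, but not in a band between them. Any continuous reduction of the rate from one regime to the other must cross this band. Its upper edge, close to $K_c^2/(\alpha-2K_c)$, diverges at threshold, so the band includes rates far above the spread of intrinsic frequencies. For $\alpha\ge\pi K_c$ there is no band. This agrees with the persistence seen in Ref. [4], where most of the simulations use $\alpha\approx6.3K_c$.

At large finite rates, the lag of the couplings also makes patterns appear with a nonzero amplitude $r'\approx4K_c/(3\epsilon)$. A sufficiently weak pattern formed by instantaneous learning is erased entirely by a switch to such a rate.

We have not located the lower edge of the band or estimated $\epsilon_0$, and we have not treated finite $N$. Nor have we proved that the states of Theorems 1 and 2 are stable. In particular, it remains open whether a jump across the whole band carries a weak pattern safely into the slow regime.

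## References

[1] J. L. McClelland, B. L. McNaughton, and R. C. O'Reilly, Psychol. Rev. **102**, 419 (1995).

[2] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, Berlin, 1984).

[3] P. Seliger, S. C. Young, and L. S. Tsimring, Phys. Rev. E **65**, 041906 (2002).

[4] R. K. Niyogi and L. Q. English, Phys. Rev. E **80**, 066213 (2009); arXiv:0908.4220.

[5] S.-Y. Ha, S. E. Noh, and J. Park, SIAM J. Appl. Dyn. Syst. **15**, 162 (2016).

[6] J. C. Bronski, Y. He, X. Li, Y. Liu, D. R. Sponseller, and S. Wolbert, Chaos **27**, 053110 (2017); arXiv:1611.09941.

[7] M. A. Gkogkas, C. Kuehn, and C. Xu, arXiv:2202.01742 (2022).

[8] B. Duchet, C. Bick, and Á. Byrne, Neural Comput. **35**, 1481 (2023).

[9] R. Cestnik and E. A. Martens, arXiv:2407.03433 (2024).

[10] J. Fialkowski, S. Yanchuk, I. M. Sokolov, E. Schöll, G. A. Gottwald, and R. Berner, Phys. Rev. Lett. **130**, 067402 (2023).

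[11] C. Kuehn and F. Murphy, arXiv:2603.19382 (2026).

[12] C. Kuehn, F. Murphy, and J.-E. Sulzbach, arXiv:2606.12607 (2026).

[13] J. Barré and D. Métivier, Phys. Rev. Lett. **117**, 214102 (2016).

[14] I. L. Glicksberg, Proc. Amer. Math. Soc. **3**, 170 (1952).

[15] R. D. Driver, J. Differential Equations **21**, 148 (1976).

[16] S. H. Strogatz, R. E. Mirollo, and P. C. Matthews, Phys. Rev. Lett. **68**, 2730 (1992).

[17] B. Fernandez, D. Gérard-Varet, and G. Giacomin, Ann. Henri Poincaré **17**, 1793 (2016).

[18] H. Dietert, J. Math. Pures Appl. **105**, 451 (2016); arXiv:1411.3752.
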